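\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\large Error rates for circular multimodal regression\\ without uniform convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.8cm}

\hrule
\begin{center}\textbf{Abstract}\end{center}
An elementary proof is given of the pointwise and integrated error rates of kernel multimodal regression with a circular response, a circular covariate, or both. The estimated modes are counted after splitting the sample into four blocks, so that the inequalities of Bernstein and Berry--Esseen, applied at one point at a time, replace empirical process theory. No entropy condition on the kernels is needed. The pointwise rates are obtained without a logarithmic factor in the bandwidth condition, and it is shown that this factor cannot be simply dropped for the integrated rates.
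\vspace{0.3cm}
\hrule

\section{Introduction}

Animals fleeing from a predator may have several preferred directions, and the wind at a given hour may have two prevailing ones. For data of this kind a conditional mean is of little use, and the dependence on a covariate is better summarized by the set of local modes of the conditional density. On the real line, kernel estimation of this set goes back to \citet{Scott1992} and \citet{ET2006}, and its error rates in Hausdorff distance are due to \citet{Chen2016}. \citet{AC2020} extended the method to the cylinder and the torus; see also \citet{AC2023}. The main result of the former paper, referred to below as AC, consists of three propositions, which give a pointwise and an integrated rate for each regression scenario.

The established route to such rates is that of \citet{Chen2016}, also taken by \citet{ZH2016} and, for directional densities, by \citet{ZC2021}. The density estimator and two of its derivatives are first shown to converge uniformly, and a Taylor expansion is then made at each mode. The first step carries the difficulty. It requires the kernels to generate VC-type classes and relies on the results of \citet{GG2002} and \citet{EM2005}, hence on entropy bounds and on the inequality of \citet{Talagrand1996}. AC indicate this route through their Lemma~2.

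The aim of this note is to prove the three propositions without bounding the supremum of any random function. We bound the expected number of misplaced modes instead. This number is an integral, so only one point has to be examined at a time. The counting formula is that of \citet{Kac1943}, and it has been applied to kernel density estimators by \citet{MMF1992}, \citet{Mammen1995} and \citet{GRS2024}. Those works use a Gaussian approximation to the joint law of the first and second derivatives. Here the joint law is avoided by writing the estimator as an average over four independent blocks. If the average is far from its mean, so is one block. If it has negative slope, so has one block. Two blocks are always left over, and they make it unlikely that the average lies in a given short interval.

Section~\ref{sec:est} puts the three scenarios in a common notation. Section~\ref{sec:theory} contains the assumptions, including the corrections that the printed statements need, and the proof. The smoothing parameters are discussed in Section~\ref{sec:band}.

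\section{On the estimation of circular modal multifunctions}\label{sec:est}

Let $\T=(-\pi,\pi]$ be the circle, on which $|\cdot|$ denotes arc distance. A real variable is smoothed with $L_h(u)=h^{-1}L(u/h)$, and a circular one with the density $K_\kappa(u)=c_\kappa K[\kappa(1-\cos u)]$. Their \emph{scales} are $h$ and $\kappa^{-1/2}$. We write $a$ for the scale of the predictor kernel and $b$ for that of the response kernel.

\subsection{Real-valued response}

The predictor takes values in $\mathcal X=\T$ and the response in $\mathcal Y=\R$. The kernels are $K_\kappa$ and $L_h$, so that $(a,b)=(\kappa^{-1/2},h)$. Modes are sought in a compact interval $\Omega$.

\subsection{Circular response}

Now $\mathcal Y=\Omega=\T$ and the response kernel is $K_\kappa$. A real-valued predictor takes values in a closed interval $\mathcal X$, possibly unbounded, and then $(a,b)=(h,\kappa^{-1/2})$. For a circular predictor with kernel $K_\nu$, we have $\mathcal X=\T$ and $(a,b)=(\nu^{-1/2},\kappa^{-1/2})$.

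\subsection{A common formulation}

Let $\{(\Delta_i,Y_i)\}_{i=1}^n$ be a random sample from a pair $(\Delta,Y)$ with density $f$ on $\mathcal X\times\mathcal Y$. Fix $\delta$ in a compact set $D\subset\mathcal X$. Denote the response kernel by $k$, and let $w(x)$ be the predictor kernel at $\delta-x$, normalized to have integral one over $\mathcal X$. Put
$$ g(y)=f_y(\delta,y),\qquad \hat g(y)=\frac1n\sum_{i=1}^n w(\Delta_i)k'(y-Y_i),\qquad \mu(y)=\E\hat g(y), $$
where subscripts on $f$ are partial derivatives. Positive factors free of $y$ do not affect the modes of a conditional density. Therefore, the regression multifunction and the estimator of AC are
\begin{align*}
M(\delta)&=\{y\in\Omega: g(y)=0,\ g'(y)<0\},\\
\hat M(\delta)&=\{y\in\Omega: \hat g(y)=0,\ \hat g'(y)<0\}.
\end{align*}
The rates will be expressed through
$$ \beta=\sup_{\delta\in D,\,y\in\Omega}|\mu(y)-g(y)|,\qquad \tau=(nab^3)^{-1/2},\qquad N=nab^5=b^2/\tau^2 . $$

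\section{Asymptotic results}\label{sec:theory}

The conditions are listed next. Those on the kernels apply to the kernels in use.
\begin{itemize}
\item \textbf{(A1)} $f$ is of class $C^3$ on $\mathcal X\times\mathcal Y$, with square integrable partial derivatives up to order three.
\item \textbf{(A2)} $L$ is a bounded symmetric density with finite second moment.
\item \textbf{(A3)} $K\ge0$ is bounded and of class $C^1$, $0<\int_0^\infty K(s)s^{-1/2}ds<\infty$, and $\int_s^\infty|K'(u)|u^{1/2}du=O(1/s)$ as $s\to\infty$.
\item \textbf{(A4)} $a\to0$, $b\to0$ and $N\to\infty$.
\item \textbf{(K)} The function $L$ or $K$ used for the response has two bounded continuous derivatives, and $\int (k'')^2=O(b^{-5})$.
\item \textbf{(M)} For each $\delta\in D$, $M(\delta)\neq\emptyset$, and every zero of $g$ in $\Omega$ is an interior point at which $g'\ne0$.
\end{itemize}
Among the three propositions, only the first will require the second order condition
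\begin{itemize}
\item \textbf{(S)} $\mathcal X$ is $\T$ or $\R$, and the circular kernels satisfy $\int_\T u^2K_\kappa(u)du=O(\kappa^{-1})$.
\end{itemize}

The VC conditions of AC and the set inclusions in their (M1) and (M2) have been dropped. On the other hand, the printed hypotheses are amended in four respects.

First, (M1) and (M2) bound $|f_{yy}|$ from above at critical points. The comment following them, and condition (A3) of \citet{Chen2016}, show that a lower bound is meant. Together with \textbf{(A1)}, a uniform lower bound excludes an unbounded interval as the support of the predictor, since it bounds $\int_\T f_{yyy}^2dy$ away from zero. Thus $D$ may be taken to be that support.

Second, for a real response $\Omega$ cannot be the whole support. A finite endpoint of the support is a degenerate critical point, and for $\Omega=\R$ the result is false (Section~\ref{sec:band}). We use a compact interval with noncritical endpoints.

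Third, we take the second derivative of the kernel to be continuous, and we state the integral bounds in \textbf{(K)} and \textbf{(S)}. AC do not list these bounds, but they underlie the orders asserted in their Lemma~1: the variance of $\hat g'$ is governed by $\int(k'')^2$, and the relative bias in smoothing a cosine is $\int(1-\cos u)K_\kappa(u)du$. The Gaussian and von Mises kernels satisfy them, as do all compactly supported $C^2$ kernels.

Fourth, the integrated rates are false under \textbf{(A4)} alone (Proposition~\ref{prop:false}). For them we use $N/\log n\to\infty$, which is assumed in Lemma~2 of AC and by \citet{Chen2016}.

\subsection{Pointwise behavior of the estimated derivatives}

Positive constants $c,C$ may change from line to line, and do not depend on $n,a,b$, $\delta\in D$ or $y\in\Omega$. In the three lemmas we assume \textbf{(A1)}--\textbf{(A3)}, \textbf{(K)} and \textbf{(M)}, that $a$ and $b$ are small enough, and that $N\ge1$. The first lemma involves only calculus.

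\begin{lemma}\label{lem:calc}
\begin{enumerate}
\item[(i)] The functions $f$ and $f_y$ are bounded, $w\le C/a$, $|k'|\le Cb^{-2}$, $\int(k')^2\le Cb^{-3}$ and $|k''|\le Cb^{-5}$.
\item[(ii)] $\beta\le C(a+b)$, and $\beta\le C(a^2+b^2)$ under \textbf{(S)}. Also, $\mu'-g'\to0$ uniformly on $D\times\Omega$ as $a,b\to0$.
\item[(iii)] There are at most $C/b$ \emph{cells} $A\times Q$, with $Q$ an interval, each of probability at least $cab^3$, such that the density of $Y$ given $\Delta=x\in A$ and $Y\in Q$ is at most $C/b$. For each $y\in\Omega$ there is a cell whose points $(x,v)$ satisfy
\begin{equation}\label{eq:cell}
w(x)\ge c/a,\qquad |k'(y-v)|\ge cb^{-2},\qquad |k''(y-v)|\ge cb^{-3}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \textbf{(A3)}, $K(s)\le\int_s^\infty|K'|=O(s^{-3/2})$. Dominated convergence gives $\kappa^{1/2}/c_\kappa\to\int_\R K(u^2/2)du>0$, so $K_\kappa(u)\le C\kappa^{1/2}(1+\kappa^{1/2}|u|)^{-3}$. Hence a kernel of either type with scale $s$ is bounded by $C/s$ and has first absolute moment at most $Cs$. This applies to $w$, whose normalizing integral is at least $1/3$ for small $a$. The bound on $k''$ follows by differentiation. Those on $k'$ follow from $\|k'\|_2^2\le\|k\|_2\|k''\|_2$ and $\|k'\|_\infty^2\le2\|k'\|_2\|k''\|_2$. Sobolev's inequality $\|u\|_\infty\le C\|u\|_{H^2}$ on squares of fixed size bounds $\nabla f$. Being Lipschitz and integrable, $f$ is bounded too.

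(ii) Integrating by parts, $\mu(y)$ and $\mu'(y)$ are the averages of $f_y$ and $f_{yy}$ under the density $w(x)k(y-v)$. Since $f_y$ is bounded and $C^2$, its Taylor remainders of orders zero and one about points of $D\times\Omega$ are at most $C$ times the distance and the squared distance, respectively. Under \textbf{(S)} the linear term averages to zero. This bounds $\beta$.

Similarly, $f_{yy}$ is Lipschitz on compact sets, which settles the claim on $\mu'$ except for the region where a real coordinate is displaced by more than one. That region has mass $O(h^2)$. The inequality $\sup_\T u^2\le C\int_\T(u^2+u'^2)$ and \textbf{(A1)} bound the $L^2$ norm of $f_{yy}$ in the real coordinate, uniformly in the angle. By Cauchy--Schwarz, the region contributes at most $C(\int_{|u|>1}L_h^2)^{1/2}=O(h^{1/2})$ to $\mu'$.

(iii) Half of the mass of $w$ lies within $Ca$ of $\delta$. Discarding the points where $w<c/a$ leaves a set $A$ of $w$-mass at least $1/4$, and so of measure at least $ca$. The functions $bk(bu)$ converge locally uniformly, with two derivatives, to a density $\ell$, equal to $L$ or proportional to $K(u^2/2)$. Since $\ell$ is not affine, $(\ell')^2$ is not constant, so $\ell'\ell''\neq0$ on some compact interval $I$. Take as the sets $Q$ those intervals of a grid of step $b|I|/2$ which lie in $y-bI$ for some $y\in\Omega$. This gives \eqref{eq:cell}.

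By \textbf{(M)}, $|f_y|+|f_{yy}|\ge c$ near $D\times\Omega$. For $x\in A$, let $P$ be the quadratic Taylor polynomial of $f(x,\cdot)$ at the center of $Q$. All norms on quadratics are equivalent, so $\max_Q|P|$ and $|Q|^{-1}\int_Q|P|$ are both comparable to the value of $f+b|f_y|+b^2|f_{yy}|$ at the center, which is at least $cb^2$. As $|f-P|\le Cb^3$ on $Q$,
$$ |Q|^{-1}\int_Qf(x,v)dv\ge c\max_Qf(x,\cdot)\quad\text{and}\quad \max_Qf(x,\cdot)\ge cb^2 . $$
The remaining assertions follow.
\end{proof}

Two classical facts will be used. Let $S$ be a sum of independent, identically distributed variables bounded in absolute value by $m$, and let $s^2=\mathrm{Var}\,S>0$. For $t\ge0$ and every interval $I$,
\begin{align}
\Prob(|S-\E S|\ge t)&\le2\exp\{-t^2/(2s^2+2mt)\},\label{eq:bern}\\
\Prob(S\in I)&\le(|I|+12m)/s.\label{eq:be}
\end{align}
The first is Bernstein's inequality \citep[Chap.~2]{BLM2013}. The second holds because, by the Berry--Esseen theorem \citep[Sect.~XVI.5]{Feller1971}, the distribution function of $S$ is within $6m/s$ of the normal one with the same mean and variance.

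Let $\sigma^2(y)=n^{-1}\iint w(x)^2k'(v)^2f(x,y-v)\,dx\,dv$. Parts (i) and (iii) of Lemma~\ref{lem:calc}, together with $\tau\le b$, give
\begin{equation}\label{eq:sigma}
c\tau^2\le cb\tau\le\sigma(y)\le C\tau,\qquad |\sigma^2(y)-\sigma^2(y')|\le C\tau^2|y-y'| .
\end{equation}
Split the sample into four blocks of size at least $n/5$, and let $g_j$ be the estimator $\hat g$ computed from block $j$ alone. Then $\hat g$ is a convex combination of $g_1,\dots,g_4$, which are independent and have mean $\mu$. Let $G$ be the event that each block has an observation in each cell. Since $nab^3=N/b^2$,
\begin{equation}\label{eq:G}
\Prob(G^c)\le Cb^{-1}(1-cab^3)^{n/5}\le Ce^{-cN/b^2}.
\end{equation}
Finally, write $u_-=\max(-u,0)$ and $\rho^2(y)=\max_j\E[g_j'(y)_-^2]$.

\begin{lemma}\label{lem:point}
For each $y\in\Omega$ the following hold.
\begin{enumerate}
\item[(i)] $\Prob(|g_j(y)-\mu(y)|\ge t\sigma(y))\le Ce^{-ct}$ for all $j$ and $t$.
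\item[(ii)] $\rho(y)\le C$. If $\mu'(y)\ge\lambda$ for a fixed $\lambda>0$, then $\rho(y)\le Ce^{-cN}$.
\item[(iii)] If $Z\ge0$ depends on at most two blocks, then for all $\varepsilon>0$
$$ \E\big[Z\,\ind_G\,\ind\{|\hat g(y)|<\varepsilon\}\big]\le C\varepsilon\,\sigma(y)^{-1}\,\E Z . $$
\end{enumerate}
\end{lemma}

\begin{proof}
Put $m=(nab^2)^{-1}=b\tau^2\le C\sigma$. The summands of $g_j(y)$ are bounded by $Cm$ and its variance by $5\sigma^2$, so \eqref{eq:bern} gives (i). The summands and the variance of $g_j'(y)$ are bounded by $C/N$, and its mean by $C$. Thus $\rho\le C$. If $\mu'\ge\lambda$, then \eqref{eq:bern} gives $\Prob(g_j'\le-t)\le2e^{-cN(1+t)}$ for $t\ge0$, and integration proves (ii).

For (iii), say that $Z$ does not depend on blocks 1 and 2. The contribution $S$ of block 2 to $\hat g(y)$ has variance at least $(\sigma^2-\mu^2/n)/5\ge\sigma^2/10$, because $n\sigma^2\ge c/(ab)$. Replace $G$ by the larger event that block 1 meets the cell in \eqref{eq:cell}, and select its first observation in that cell. Condition on the index and predictor value of this observation, and on all other observations outside block 2. Its contribution $W=w(\Delta)k'(y-Y)/n$ is then a monotone function of $Y\in Q$, with slope at least $cm/b$ in absolute value. Hence $W$ has density at most $C/m$, satisfies $|W|\le Cm$, and is independent of $S$. By \eqref{eq:be}, the density of $W+S$ at any point $u$ is at most
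$$ (C/m)\,\Prob(|S-u|\le Cm)\le C/\sigma . $$
The conditioning fixes $Z$ and $\hat g(y)-W-S$, so (iii) follows.
\end{proof}

\subsection{Error rates of the multimodal estimators}

The next lemma takes the place of uniform convergence. Its first assertion is obtained by the argument usually attributed to \citet{Bulinskaya1961}.

\begin{lemma}\label{lem:count}
Almost surely on $G$, $\hat g$ and $\hat g'$ have no common zero in $\Omega$. Moreover, for every relatively open $U\subset\Omega$,
\begin{equation}\label{eq:count}
\Prob\big(G,\ \hat M(\delta)\cap U\ne\emptyset\big)\le C\int_U\frac{\rho(y)}{\sigma(y)}\,e^{-c|\mu(y)|/\sigma(y)}\,dy .
\end{equation}
\end{lemma}

\begin{proof}
A common zero forces $\varepsilon^{-1}\int_\Omega\ind\{|\hat g|<\varepsilon\}dy\to\infty$ as $\varepsilon\to0$. By Lemma~\ref{lem:point}(iii) with $Z=1$, the expectation of this quantity on $G$ stays bounded, and Fatou's lemma gives the first claim.

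If $U$ contains an estimated mode, a change of variable next to it shows that
\begin{equation}\label{eq:kac}
\varepsilon^{-1}\int_U\ind\{|\hat g(y)|<\varepsilon\}\,\hat g'(y)_-\,dy\ge1\quad\text{for all small }\varepsilon .
\end{equation}
Fix $y$, and let $\varepsilon\le\min_\Omega\sigma$. By convexity, $(\hat g')_-\le\sum_i(g_i')_-$, and $|\hat g|<\varepsilon$ implies one of the events $B_j=\{|g_j-\mu|\ge|\mu|-\sigma\}$. Each variable $(g_i')_-\ind_{B_j}$ depends on at most two blocks. Hence Lemma~\ref{lem:point} and Cauchy--Schwarz give
$$ \varepsilon^{-1}\E\big[\ind_G\ind\{|\hat g|<\varepsilon\}(\hat g')_-\big]
\le\frac C\sigma\sum_{i,j=1}^4\E\big[(g_i')_-\ind_{B_j}\big]\le\frac{C\rho}{\sigma}\,e^{-c|\mu|/\sigma}. $$
Integrate over $U$ and apply Fatou's lemma to \eqref{eq:kac}.
\end{proof}

Let $H(\delta)$ be the Hausdorff distance between $M(\delta)$ and $\hat M(\delta)$, that is, the supremum of the distances from a point of either set to the other set. If $\hat M(\delta)$ is empty, we set $H(\delta)=\operatorname{diam}\Omega$.

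\begin{theorem}\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A4)}, \textbf{(K)} and \textbf{(M)}. For all large $n$, all $\delta\in D$ and all $t\ge0$,
\begin{equation}\label{eq:main}
\Prob\big(H(\delta)>C\beta+t\tau\big)\le Ce^{-ct}+Ce^{-cN}.
\end{equation}
In particular, $H(\delta)=O(\beta)+O_P(\tau)$ and $\E H^2(\delta)\le C(\beta^2+\tau^2+e^{-cN})$.
\end{theorem}

\begin{proof}
A simple interior zero of $g$ persists under small changes of $\delta$. So, by \textbf{(M)} and compactness, there are $r,\lambda>0$, free of $\delta$, with the following properties. The intervals $J_z=(z-2r,z+2r)$ around the zeros $z$ of $g$ in $\Omega$ are disjoint and lie in $\Omega$, $|g'|\ge2\lambda$ on them, and $|g|\ge c$ on the rest of $\Omega$. In particular, their number is bounded. By Lemma~\ref{lem:calc}(ii), for large $n$, $\mu'$ has the sign of $g'$ and $|\mu'|\ge\lambda$ on $J_z$, and $\mu$ has exactly one zero $z_*\in J_z$, with $|z_*-z|\le\beta/\lambda<r$. Furthermore, $|\mu(y)|\ge c\,d(y)$ on $\Omega$, where $d(y)$ is the distance to the nearest $z_*$.

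Since $H\le\operatorname{diam}\Omega$, it is enough, after adjusting constants, to consider $1\le t\le r/\tau$. By \eqref{eq:G} we may work on $G$. We have $H\le\beta/\lambda+t\tau$ unless one of three events occurs.

\emph{An estimated mode has $d>t\tau$.} On this region $\sigma^{-1}e^{-c|\mu|/\sigma}\le C\tau^{-1}e^{-c'd/\tau}$, because $\sigma\le C\tau$ and $d\ge\tau$. By \eqref{eq:count}, the probability is at most $Ce^{-ct}$.

\emph{An estimated mode lies in $J_z$, where $g'(z)>0$.} There $\rho\le Ce^{-cN}$. Put $u=|y-z_*|$ and $\sigma_*=\sigma(z_*)$. By \eqref{eq:sigma}, $|\sigma^2-\sigma_*^2|\le C\sigma_*u$, and hence $|\sigma-\sigma_*|\le Cu$. Therefore
$$ \frac{e^{-c|\mu|/\sigma}}{\sigma}\le\frac{C\sigma}{(\sigma+u)^2}\le\frac{C\sigma_*^{1/2}}{(\sigma_*+u)^{3/2}} . $$
The last function has integral $2C$ over $u>0$. By \eqref{eq:count}, the probability is at most $Ce^{-cN}$.

\emph{No estimated mode is within $t\tau$ of $z_*$, where $g'(z)<0$.} We have $\mu(z_*-t\tau)\ge\lambda t\tau$ and $\mu(z_*+t\tau)\le-\lambda t\tau$. By Lemma~\ref{lem:point}(i), $\hat g(z_*-t\tau)>0>\hat g(z_*+t\tau)$ except with probability $Ce^{-ct}$. At the first zero of $\hat g$ between these points $\hat g'\le0$, so this zero is an estimated mode by Lemma~\ref{lem:count}. Thus the probability is at most $Ce^{-ct}$.

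This proves \eqref{eq:main}. Integrating the tail bound over $t\tau\le\operatorname{diam}\Omega$ gives the bound on $\E H^2$.
\end{proof}

The pointwise errors of AC are $\Lambda=H$ for a real response and $\tilde\Lambda=1-\cos H$ for a circular one. The integrated errors are $\mathrm{MISE}_m=\E\int_D\Lambda^2$ and $\mathrm{CMIE}_m=\E\int_D\tilde\Lambda$. They are not random, so we write $O$ in their rates where AC write $O_P$. The three propositions can now be read off, each under the assumptions of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:1}
For a circular predictor and a real-valued response, under \textbf{(S)},
$$ \Lambda(\theta)=O(\kappa^{-1}+h^2)+O_P\bigg(\sqrt{\frac{\kappa^{1/2}}{nh^3}}\bigg). $$
If $N/\log n\to\infty$, then $\mathrm{MISE}_m=O\big(\kappa^{-2}+h^4+\kappa^{1/2}/(nh^3)\big)$.
\end{prop}

\begin{prop}\label{prop:2}
For a real-valued predictor and a circular response,
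$$ \tilde\Lambda(x)=O(h^2+\kappa^{-1})+O_P\bigg(\frac{\kappa^{3/2}}{nh}\bigg). $$
If $N/\log n\to\infty$, then $\mathrm{CMIE}_m=O\big(h^2+\kappa^{-1}+\kappa^{3/2}/(nh)\big)$.
\end{prop}

\begin{prop}\label{prop:3}
For a circular predictor and a circular response,
$$ \tilde\Lambda(\theta)=O(\nu^{-1}+\kappa^{-1})+O_P\bigg(\frac{\kappa^{3/2}\nu^{1/2}}{n}\bigg). $$
If $N/\log n\to\infty$, then $\mathrm{CMIE}_m=O\big(\nu^{-1}+\kappa^{-1}+\kappa^{3/2}\nu^{1/2}/n\big)$.
\end{prop}

\begin{proof}[Proof of Propositions \ref{prop:1}--\ref{prop:3}]
Apply Theorem~\ref{thm:main}, with $\beta\le C(a^2+b^2)$ in the first case, and with $\beta\le C(a+b)$ and $\tilde\Lambda\le H^2/2$ in the other two. If $N/\log n\to\infty$, then eventually $e^{-cN}\le1/n\le\tau^2$, and the bound on $\E H^2$ is integrated over $D$.
\end{proof}

Propositions~\ref{prop:2} and~\ref{prop:3} have $\tau^2$ where AC have $\tau$, so they imply the rates stated there. Under \textbf{(S)}, the same proof squares their bias terms as well.

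\section{On the smoothing parameters}\label{sec:band}

Under \textbf{(S)}, the choice $a\asymp b\asymp n^{-1/8}$ balances the terms in Theorem~\ref{thm:main} and yields $\E H^2=O(n^{-1/2})$. Even this choice does not allow $\Omega=\R$. Take a standard normal response independent of a uniform circular predictor, with the von Mises kernel and $L(u)\propto(1-u^2)_+^3$. The gap between the two largest responses is of exact order $(\log n)^{-1/2}$ in probability, so it exceeds $h$ with probability tending to one. The largest response is then an estimated mode, and $\Lambda(\theta)\to\infty$ in probability.

When $N$ grows very slowly, a different difficulty appears. A false mode next to an antimode is unlikely, but it costs a fixed amount and can dominate the integrated error. Extra modes at the critical bandwidth are known in density estimation from \citet{MMF1992}.

\begin{prop}\label{prop:false}
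In each scenario, with Gaussian and von Mises kernels, there are a density and smoothing parameters satisfying the assumptions of Theorem~\ref{thm:main} for which, for all large $n$, $a,b,\tau\le n^{-1/7}$ and the integrated error is at least $1/\log n$.
\end{prop}

\begin{proof}
Let the predictor be uniform on $D=\mathcal X$, equal to $\T$ or $[0,1]$, and independent of the response. Let the response have a smooth, compactly supported density proportional to $2+\cos y$ near $\Omega$, where $\Omega$ is $\T$ or $[-1,4]$. Then $M(\delta)=\{0\}$ and $\pi$ is an antimode.

First fix an integer $N\ge1$ and take $a=b=(N/n)^{1/6}$. For $\delta$ interior to $\mathcal X$, the vector $b^{-1}(\hat g(\pi-b),\hat g(\pi+b))$ is a sum of independent terms bounded by $C\tau^2\to0$. Its mean tends to $g'(\pi)(-1,1)$, because here $\beta=O(b^2)$. Its covariance matrix tends to a positive multiple of the Gram matrix of $\varphi'(\cdot-1)$ and $\varphi'(\cdot+1)$, where $\varphi$ is the standard normal density, and this matrix is nonsingular. By the central limit theorem,
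$$ \Prob\big(\hat g(\pi-b)>0>\hat g(\pi+b)\big)\to p_N>0 . $$
By \eqref{eq:G} and Lemma~\ref{lem:count}, an estimated mode lies within $b$ of $\pi$, and so $H\ge3$, with probability at least $p_N-o(1)$. Fatou's lemma shows that the integrated error has lower limit at least $p_N$.

We can thus choose $n_1<n_2<\cdots$ so that, for $n\ge n_N$, this error is at least $1/\log n$ and $N\le n^{1/7}$. Use the value $N$ when $n_N\le n<n_{N+1}$. Then $N\to\infty$ and $\tau\le b=a\le n^{-1/7}$.
\end{proof}

Consequently, the term $e^{-cN}$ cannot be omitted from the moment bound of Theorem~\ref{thm:main}. It is negligible as soon as $N$ exceeds a sufficiently large multiple of $\log n$.

\begin{thebibliography}{}

\bibitem[Alonso-Pena and Crujeiras, 2020]{AC2020}
Alonso-Pena, M. and Crujeiras, R.~M. (2020).
\newblock Nonparametric multimodal regression for circular data.
\newblock arXiv:2012.09915.

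\bibitem[Alonso-Pena and Crujeiras, 2023]{AC2023}
Alonso-Pena, M. and Crujeiras, R.~M. (2023).
\newblock Analyzing animal escape data with circular nonparametric multimodal regression.
\newblock {\em Annals of Applied Statistics}, 17(1):130--152.

\bibitem[Boucheron et~al., 2013]{BLM2013}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
\newblock {\em Concentration Inequalities}.
\newblock Oxford University Press, Oxford.

\bibitem[Bulinskaya, 1961]{Bulinskaya1961}
Bulinskaya, E.~V. (1961).
\newblock On the mean number of crossings of a level by a stationary Gaussian process.
\newblock {\em Theory of Probability and its Applications}, 6:435--438.

\bibitem[Chen et~al., 2016]{Chen2016}
Chen, Y.-C., Genovese, C.~R., Tibshirani, R.~J., and Wasserman, L. (2016).
\newblock Nonparametric modal regression (with supplement).
\newblock {\em Annals of Statistics}, 44(2):489--514.

\bibitem[Einbeck and Tutz, 2006]{ET2006}
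Einbeck, J. and Tutz, G. (2006).
\newblock Modelling beyond regression functions: an application of multimodal regression to speed--flow data.
\newblock {\em Journal of the Royal Statistical Society, Series C}, 55(4):461--475.

\bibitem[Einmahl and Mason, 2005]{EM2005}
Einmahl, U. and Mason, D.~M. (2005).
\newblock Uniform in bandwidth consistency of kernel-type function estimators.
\newblock {\em Annals of Statistics}, 33(3):1380--1403.

\bibitem[Feller, 1971]{Feller1971}
Feller, W. (1971).
\newblock {\em An Introduction to Probability Theory and Its Applications}, volume~II, 2nd edition.
\newblock Wiley, New York.

\bibitem[Geshkovski et~al., 2024]{GRS2024}
Geshkovski, B., Rigollet, P., and Sun, Y. (2024).
\newblock On the number of modes of Gaussian kernel density estimators.
\newblock arXiv:2412.09080.

\bibitem[Gin\'e and Guillou, 2002]{GG2002}
Gin\'e, E. and Guillou, A. (2002).
\newblock Rates of strong uniform consistency for multivariate kernel density estimators.
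\newblock {\em Annales de l'Institut Henri Poincar\'e (B)}, 38(6):907--921.

\bibitem[Kac, 1943]{Kac1943}
Kac, M. (1943).
\newblock On the average number of real roots of a random algebraic equation.
\newblock {\em Bulletin of the American Mathematical Society}, 49:314--320.

\bibitem[Mammen, 1995]{Mammen1995}
Mammen, E. (1995).
\newblock On qualitative smoothness of kernel density estimates.
\newblock {\em Statistics}, 26:253--267.

\bibitem[Mammen et~al., 1992]{MMF1992}
Mammen, E., Marron, J.~S., and Fisher, N.~I. (1992).
\newblock Some asymptotics for multimodality tests based on kernel density estimates.
\newblock {\em Probability Theory and Related Fields}, 91(1):115--132.

\bibitem[Scott, 1992]{Scott1992}
Scott, D.~W. (1992).
\newblock {\em Multivariate Density Estimation}.
\newblock Wiley, New York.

\bibitem[Talagrand, 1996]{Talagrand1996}
Talagrand, M. (1996).
\newblock New concentration inequalities in product spaces.
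\newblock {\em Inventiones Mathematicae}, 126:505--563.

\bibitem[Zhang and Chen, 2021]{ZC2021}
Zhang, Y. and Chen, Y.-C. (2021).
\newblock Kernel smoothing, mean shift, and their learning theory with directional data.
\newblock {\em Journal of Machine Learning Research}, 22. arXiv:2010.13523.

\bibitem[Zhou and Huang, 2016]{ZH2016}
Zhou, H. and Huang, X. (2016).
\newblock Nonparametric modal regression in the presence of measurement error.
\newblock {\em Electronic Journal of Statistics}, 10:3579--3620.

\end{thebibliography}

\end{document}
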